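\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\BIS}{\textup{\#BIS}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Hardness of the Blume-Emery-Griffiths ferromagnet]{\#BIS-hardness of the Blume-Emery-Griffiths ferromagnet at weak bilinear coupling and arbitrary crystal field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 68Q17. Secondary: 82B20, 82B28, 60J10}

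\begin{abstract}
We study the Blume-Emery-Griffiths model with bilinear coupling $J$, biquadratic coupling $K>0$ and crystal field $\Delta$ on general graphs. If $e^\Delta<2\sqrt e$, its mean-field version has no first order phase transition for any positive couplings. We show that nevertheless, for every $\Delta$, every $K>0$ and all sufficiently small $J>0$, approximating the partition function is \#BIS-hard, even under a degree bound that depends only on the parameters. With $\rho=4e^{-2K}(1-e^{-2K})$ it suffices that $J\le(\rho e^{-|\Delta|}/2)^C$, where $C$ is an absolute constant. For $\Delta\le\log2$ this has the right form, since there is an FPRAS if $J=0$ or $\sinh J\ge\rho^{1/4}$. The hardness comes from a first order transition that is created by fluctuations. We construct it by a rigorous renormalization argument.
\end{abstract}

\maketitle

\section{Introduction}

Markov chain simulation is the usual way to compute with a Gibbs measure, and phase transitions are the usual reason why it fails. Some of these failures can be repaired by a better chain. Others appear to belong to the model and to defeat every algorithm. One would like to tell the two cases apart by looking at the phase diagram.

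The order of the transition is the natural candidate for such a criterion. Madras and Zheng \cite{MZ} proved that the Swapping Algorithm mixes rapidly for the Curie-Weiss model, whose transition is continuous. Bhatnagar and Randall \cite{BR} proved that it is slow for the mean-field Potts model with three states, and attributed this to the first order transition there. Ebbers, Kn\"opfel, L\"owe and Vermet \cite{EKLV} tested this explanation on the mean-field Blume-Emery-Griffiths (BEG) model without biquadratic term, which has transitions of both orders \cite{EOT}. They found rapid mixing in the second order regime and torpid mixing in the first order regime.

Results on general graphs point the same way. Jerrum and Sinclair \cite{JS} approximate the partition function of every Ising ferromagnet with nonnegative fields in polynomial time. For the Potts ferromagnet, Goldberg and Jerrum \cite{GJ12} turned the first order transition on the complete graph into a proof of \#BIS-hardness, the standard evidence of intractability for ferromagnets. Galanis, \v Stefankovi\v c, Vigoda and Yang \cite{GSVY} did the same for bounded degree, using the first order transition on regular trees. Hardness can also be caused by external fields \cite{GJ07,GJ15,LLZ}; see \cite{FGY} for recent algorithms in that setting. To our knowledge, all earlier hardness proofs for ferromagnets use either conflicting local fields or a phase coexistence that is already present on complete graphs or regular trees.

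The aim of this paper is to show that the order of the mean-field transition does not decide the question. We take the BEG model in its original form \cite{BEG}, with a bilinear coupling $J$, a biquadratic coupling $K$ and a crystal field $\Delta$. For $e^\Delta<2\sqrt e$ its mean-field equilibrium state is continuous in all positive couplings. For very negative $\Delta$ the spin $0$ is rare whatever the neighbors do, so the model looks like a small perturbation of the Ising ferromagnet. For $\Delta\le\log2$ the two boundary cases $J=0$ and $K=0$ are even covered by \cite{JS}. We prove that for \emph{every} $\Delta$ and every $K>0$ the model is \#BIS-hard on graphs of bounded degree once $J>0$ is small enough. For $\Delta\le\log2$ we also give an approximation scheme for larger $J$. For fixed $\Delta$ the two bounds on $J$ are, up to constants, powers of the same function of $K$.

The reason for the hardness is known in physics as a fluctuation-induced first order transition \cite{CW,Ru}. Two nearly critical Ising systems whose energies attract each other can order discontinuously, although mean-field theory predicts a continuous transition. The renormalization flow behind this prediction goes back to Wilson and Fisher \cite{WF}. We make it rigorous on a hierarchical graph in the spirit of Dyson \cite{Dy} and Bleher and Sinai \cite{BS}, whose building blocks are the Curie-Weiss blocks of Simon and Griffiths \cite{SG}. The point that matters for us is quantitative. An attraction of arbitrarily small strength $\gamma$ can be amplified to an instability on a graph whose size is \emph{polynomial} in $1/\gamma$. This is what allows us to neglect the bilinear coupling which accompanies every biquadratic one in the BEG model.

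The paper is arranged as follows. Section 2 recalls approximate counting and the Swapping Algorithm. Section 3 introduces the model and states the results, including a theorem on Ising ferromagnets with four-spin interactions from which the algorithmic ones are derived. Section 4 contains the algorithms. Sections 5 and 6 contain the hardness proofs. Appendix A states the results that we quote, and Appendix B analyzes the mean-field free energy.

\section{Approximate counting and Swapping}

\subsection{Approximate counting}
An \emph{FPRAS} for a positive function $Z$ is a randomized algorithm which, given an instance and $\eps\in(0,1)$, returns $Z$ up to a factor $e^{\pm\eps}$ with probability at least $3/4$, in time polynomial in $1/\eps$ and the size of the instance. The problem \BIS{} asks for the number of independent sets in a bipartite graph. A problem is \emph{\BIS-hard} if an oracle approximating it can be used to build an FPRAS for \BIS; these are the approximation preserving reductions of \cite{DGGJ}. No FPRAS for \BIS{} is known, and it is widely conjectured that there is none.

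We call a real number \emph{computable} if it can be approximated within $\eta$ in time polynomial in $1/\eta$. The fixed parameters of all counting problems below are assumed to be computable.

\subsection{Swapping}
Let $H$ be an energy function on $\Omega=\{-1,0,1\}^N$, and let $\pi_i=e^{iH/N}/Z_i$ for $0\le i\le N$. The Swapping Algorithm \cite{Ge} is a Markov chain on $\Omega^{N+1}$ with stationary distribution $\pi_0\otimes\dots\otimes\pi_N$. It combines single-site Metropolis updates of one component with Metropolis exchanges of two neighboring components.

We need only one consequence of this definition. Suppose that $|H|=O(N)$ and that the chain mixes in polynomial time. Each ratio $Z_{i+1}/Z_i=\E_{\pi_i}e^{H/N}$ is the mean of a variable lying between two positive constants, so it can be estimated by running the chain. As $Z_0=3^N$, we obtain an FPRAS for $Z_N$.

\section{Results}

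For a finite simple graph $G=(V,E)$ and $\sigma\in\{-1,0,1\}^V$ put
\begin{equation}\label{eq:H}
H(\sigma)=J\sum_{uv\in E}\sigma_u\sigma_v+K\sum_{uv\in E}\sigma_u^2\sigma_v^2-\Delta\sum_{v\in V}\sigma_v^2,
\qquad Z_G=\sum_\sigma e^{H(\sigma)}.
\end{equation}
The inverse temperature is absorbed in the parameters, and there is no magnetic field. The model of \cite{EOT,EKLV} is the case $K=0$ on the complete graph; their letter $K$ refers to the bilinear coupling.

On the complete graph with $N$ vertices and couplings $J/N$ and $K/N$, the equilibrium macrostates are the maximum points of
\[
f(a)=\frac J2(a_1-a_{-1})^2+\frac K2(a_1+a_{-1})^2-\Delta(a_1+a_{-1})-\sum_ia_i\log a_i
\]
among probability vectors $a=(a_{-1},a_0,a_1)$. The following is proved in Appendix B.

\begin{theorem}\label{thm:mf}
If $e^\Delta<2\sqrt e$ and $J,K>0$, then $f$ has exactly one maximum point with $a_1\ge a_{-1}$. It depends continuously on $(J,K,\Delta)$.
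\end{theorem}

So mean-field theory shows no first order transition for these $\Delta$, either at the given temperature or at a higher one. Now fix $(J,K,\Delta)$, regard $G$ as the input, and put
\[
\rho=\rho(K)=4e^{-2K}(1-e^{-2K})\in(0,1].
\]
Our main result is the following.

\begin{theorem}\label{thm:hard}
There is an absolute constant $C$ with the following property. If $\Delta\in\R$, $K>0$ and
\[
0<J\le\big(\tfrac12\rho\,e^{-|\Delta|}\big)^C,
\]
then there is $d=d(J,K,\Delta)$ such that approximating $Z_G$ is \BIS-hard on graphs of maximum degree at most $d$.
\end{theorem}

By Section 2.2 this has a consequence for simulation.

\begin{corollary}
For these parameters the Swapping Algorithm does not mix in polynomial time on all graphs of maximum degree at most $d$, unless \BIS{} has an FPRAS.
\end{corollary}

A condition on $J$ of the above form is necessary.

\begin{theorem}\label{thm:easy}
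Let $\Delta\le\log2$ and $K>0$. If $J=0$ or $\sinh J\ge\rho^{1/4}$, then there is an FPRAS for $Z_G$ on all graphs.
\end{theorem}

Thus, for fixed $\Delta\le\log2$ and $K>0$, the problem passes from easy to hard and back to easy as $J$ grows from $0$. Theorems \ref{thm:hard} and \ref{thm:easy} both come from a result on Ising spins.

\begin{definition}
A \emph{link} with parameters $a,c\ge0$ and $\gamma>0$ is a strictly positive function on $\{-1,1\}^4$ of the form
\[
W(s)=1+a(s_1s_2+s_3s_4)+c(s_1+s_2)(s_3+s_4)+(a^2+\gamma)s_1s_2s_3s_4 .
\]
A \emph{$W$-ferromagnet} is a finite system of spins $s_u=\pm1$ with weight
\[
\exp\Big(\sum_{u<v}J_{uv}s_us_v\Big)\prod_{(i,j,k,l)\in\mathcal Q}W(s_i,s_j,s_k,s_l).
\]
Here $J_{uv}\ge0$, and $\mathcal Q$ is a list of quadruples, each consisting of four distinct spins. The problem $\mathrm{Ising}(W)$ asks for the total weight. Its input has rational $J_{uv}$, and $\sum J_{uv}$ counts towards the input size.
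\end{definition}

Under the probability measure $W/16$ we have $\gamma=\Cov(s_1s_2,s_3s_4)\le1$ and $c=\E s_1s_3$. So a link joins two pairs of spins, $\gamma$ is the correlation between their energies, and $c$ is the correlation between their signs. The interesting case is $\gamma\ll a$, where every four-spin interaction comes with much stronger pair interactions.

\begin{theorem}\label{thm:link}
There is an absolute integer $C_0\ge1$ such that for every link $W$:
\begin{enumerate}
\item[(a)] if $c\ge(\gamma/2)^{1/2}$, then $\mathrm{Ising}(W)$ has an FPRAS;
\item[(b)] if $c\le(\gamma/2)^{C_0}$, then $\mathrm{Ising}(W)$ is \BIS-hard.
\end{enumerate}
\end{theorem}

\begin{remark}
The constants $C$ and $C_0$ given by the proof are large, and we do not determine the complexity between the two bounds. The substance of the paper is part (b). Part (a) is a short deduction from the recent FPRAS for perfect matchings \cite{OA}. The hardness results do not use that preprint.
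\end{remark}

\section{Proof of Theorems \ref{thm:link}(a) and \ref{thm:easy}}

\begin{proof}[Proof of Theorem \ref{thm:link}(a)]
We pass to perfect matchings as Fisher \cite{Fi} did for the Ising model. Matching gadgets with four terminals are studied in \cite{McQ,BGJRZ,CL}; we write down the one that we need.

Round the $J_{uv}$ to multiples of an inverse polynomial. Up to a known constant, each pair factor is $1+ws_us_v$ with $w=\tanh J_{uv}$. By splitting spins into chains of copies joined by factors $1+ss'$, we may assume that each spin occurs in at most three factors. Now expand the product and sum over the spins. Up to a power of $2$, the result is a sum over all choices of one monomial from each factor in which every spin occurs an even number of times. Each choice is weighted by the product of the coefficients.

We build a weighted graph with one node, called a port, for each occurrence of a spin in a factor. The two ports of a pair factor are joined by an edge of weight $w$. For a link put $c_1=(c^2-\gamma/2)^{1/2}\in[0,c]$. Give the edges $12$ and $34$ between its ports the weight $a$, and the edges $13,14,23,24$ the weight $c-c_1$. Add two nodes $p,q$, edges $pq,p1,p2$ of weight $1$, and edges $q3,q4$ of weight $c_1$. Consider the matchings of this gadget that cover $p$, $q$ and exactly a given set of ports. Their total weight is $1$ for the empty set, $a$ for $\{1,2\}$ and $\{3,4\}$, $c$ for the other pairs, $0$ for odd sets, and
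\[
a^2+2(c-c_1)^2+4c_1(c-c_1)=a^2+\gamma
\]
for the full set. These are the coefficients of $W$.

It remains to cover the other ports of a spin, with total weight $1$, exactly when an even number of its ports is already covered. For a spin with one port, attach a new node to it. For two ports, join them. For three ports, join a new node to all three. These edges have weight $1$. In the last case also join the three ports pairwise with weight $1/3$.

The required sum is now the total weight of the perfect matchings. All nonzero weights are polynomially bounded above and below, so after scaling we may round them to integers of polynomial magnitude. An edge of weight $k$ can be replaced by $k$ parallel paths of length three. Theorem \ref{thm:pm} then applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:easy}]
For $J=0$ the variables $2\sigma_v^2-1$ form an Ising ferromagnet. Its fields are nonnegative because $2e^{-\Delta}\ge1$, so Theorem \ref{thm:js} applies.

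For $J>0$ we follow Griffiths \cite{Gr} and write each spin as $\sigma=(s_1+s_2)/2$ with two Ising spins. The value $0$ has two representations. The site weight therefore becomes a multiple of $\exp(\frac12(\log2-\Delta)s_1s_2)$, which is ferromagnetic. With $A=e^K\sinh J$ and $B=e^K\cosh J-1$, the weight of an edge is
\[
1+A\sigma\sigma'+B\sigma^2\sigma'^2=1+\tfrac A4(s_1+s_2)(s_3+s_4)+\tfrac B4(1+s_1s_2)(1+s_3s_4).
\]
This is a multiple of the link with $a=B/(4+B)$, $c=A/(4+B)$ and $\gamma=4B/(4+B)^2$. The condition $c^2\ge\gamma/2$ reads $A^2\ge2B$, that is, $(e^K\cosh J-1)^2\ge e^{2K}-1$. This is equivalent to $\cosh J\ge e^{-K}+\sqrt{1-e^{-2K}}$, and after squaring to $\sinh^2J\ge\sqrt\rho$.
\end{proof}

\section{Proof of Theorem \ref{thm:link}(b)}

\subsection{The idea}
A \emph{positive observable} is a linear combination $Y$ of spins with nonnegative coefficients. In an Ising ferromagnet without field, the Lee-Yang theorem implies $\log\E e^Y\le\frac12\E Y^2$ \cite{Ne}. We will construct one finite $W$-ferromagnet in which this inequality fails. A mean-field system made of copies of it has a first order transition, and its two phases can encode independent sets.

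For the construction assume first that $c=0$. A single link carries two observables $X_1\propto s_1+s_2$ and $X_2\propto s_3+s_4$ of variance one. Let $-u$ be their fourth cumulant and let $r=\Cov(X_1^2,X_2^2)/u$. The fourth cumulant of $X_1+X_2$ is $2u(3r-1)$. So we want $r>1/3$, while initially $r$ is of order $\gamma$. Take many independent copies and couple the $X_1$'s by a nearly critical Curie-Weiss interaction, and likewise the $X_2$'s. To first order, which is mean-field theory, the two sums have the same $r$ as before. The second order term multiplies $r$ by a factor larger than one. We iterate this $O(\log(1/\gamma))$ times. The number of copies per step has to be independent of $\gamma$, so the errors in the attraction must be estimated relative to $r$.

\subsection{Pairs of observables}
Call a random vector $X=(X_1,X_2)$ \emph{symmetric} if its law is invariant under $X_1\mapsto-X_1$ and under exchange of the coordinates. For $y\in\R^2$ write
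\[
F(y)=\log\E e^{y\cdot X},\qquad F_\times(y)=F(y)-F(y_1,0)-F(0,y_2).
\]

\begin{lemma}\label{lem:taylor}
Let $X$ be symmetric with law $\mu$, and let $\mu^\circ$ be the product of its marginals. Let $\kappa_2,\kappa_4$ be the cumulants of $X_1$. Assume that
\[
\int e^{2|x|^2/7}\,d(\mu+\mu^\circ)\le M,\qquad \int e^{2|x|^2/7}\,d|\mu-\mu^\circ|\le Mr .
\]
Then, with $M'$ depending only on $M$, for all $w\in\R$ and $y\in\R^2$,
\begin{align*}
|F(w,0)-\kappa_2w^2/2-\kappa_4w^4/24|&\le M'w^6e^{3w^2},\\
|F_\times(y)-\Cov(X_1^2,X_2^2)\,y_1^2y_2^2/4|&\le M'r|y|^6e^{3|y|^2}.
\end{align*}
\end{lemma}

\begin{proof}
We bound Taylor remainders using $|y_1x_1|+|y_2x_2|\le|y|^2+|x|^2/4$ and $1/4<2/7$. For $k=0,1,2$, the function $g(w)=\E\cosh(wX_1)-1\ge0$ differs from its Taylor polynomial of degree $2k$ by $O(w^{2k+2}e^{w^2})$. Since $\log(1+g)=g-g^2/2+O(g^3)$, the first bound follows.

Let $m$ and $m^\circ$ be the integrals of $e^{y\cdot x}$ under $\mu$ and $\mu^\circ$. Both lie between $1$ and $1+O(|y|^2e^{|y|^2})$. The signed measure $\mu-\mu^\circ$ is even in each variable and has zero marginals, so
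\[
m-m^\circ=\int(\cosh y_1x_1-1)(\cosh y_2x_2-1)\,d(\mu-\mu^\circ).
\]
This is $O(r|y|^4e^{|y|^2})$, and it differs from $\Cov(X_1^2,X_2^2)y_1^2y_2^2/4$ by $O(r|y|^6e^{|y|^2})$. Finally $F_\times=(m-m^\circ)/m'$ for some $m'$ between $m$ and $m^\circ$. This gives the second bound.
\end{proof}

Fix a link $W_0$ with $c=0$. A \emph{pair} is a $W_0$-ferromagnet with real couplings, together with a symmetric vector $X$ of two positive observables of variance one. Put
\[
u=3-\E X_1^4,\qquad r=\Cov(X_1^2,X_2^2)/u .
\]
Given constants $\theta,A,\zeta>0$, we call the pair \emph{regular} if $\theta/2\le u\le2$, $r>0$, and for all $w$ and $y$
\begin{align}
|F(w,0)-w^2/2+uw^4/24|&\le Aw^6e^{4w^2},\label{eq:R1}\\
|F_\times(y)-ur\,y_1^2y_2^2/4|&\le Ar|y|^6e^{4|y|^2}.\label{eq:R2}
\end{align}
We call it \emph{tame} if
\begin{equation}\label{eq:tame}
F(y)\le\zeta+e^\zeta|y|^2/2\qquad\text{for all }y\in\R^2 .
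\end{equation}
The \emph{initial pair} consists of one link and $X=(s_1+s_2,s_3+s_4)/\sqrt{2+2a}$.

\subsection{One renormalization step}

\begin{lemma}\label{lem:step}
There are absolute constants $\theta,A,\zeta>0$ and $L\in\mathbb N$ such that:
\begin{enumerate}
\item[(i)] the initial pair is regular and has $r\ge\gamma/8$;
\item[(ii)] every regular tame pair has $r<1$;
\item[(iii)] from a regular tame pair one obtains a regular pair with $L$ times as many links and with parameter $\tilde r\ge(1+\theta/4)r$.
\end{enumerate}
\end{lemma}

\begin{proof}
We choose $\theta$ small, then $A$ large, then $L$ large, and finally $\zeta$ small. The constants implied by $O(\cdot)$ are absolute. In particular they do not depend on these four choices.

(i) Since $0\le a<1$, we have
\[
u=3-\frac2{1+a}\in[1,2],\qquad r=\frac\gamma{(1+a)(1+3a)}\ge\frac\gamma8 .
\]
Moreover $|X|\le2$ and $W_0-(1+as_1s_2)(1+as_3s_4)=\gamma s_1s_2s_3s_4$. So $|\mu-\mu^\circ|$ has mass at most $8r$, and Lemma \ref{lem:taylor} applies with an absolute $M$.

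(ii) Suppose that $r\ge1$. By \eqref{eq:R1} and \eqref{eq:R2},
\[
F(w,w)-w^2\ge r\big(uw^4/6-10Aw^6e^{8w^2}\big)\ge\theta w^4/24
\]
for a small $w=w(\theta,A)>0$. This contradicts \eqref{eq:tame} if $\zeta$ is small.

(iii) \emph{The construction.} Define $\delta,t>0$ by
\[
Lu\delta^4=\theta,\qquad 1/t=L+\delta^{-2}.
\]
Then $\theta/2\le L\delta^4\le2$. Take $L$ independent copies of the pair, let $S\in\R^2$ be the sum of their vectors $X$, and multiply the weight by $e^{t|S|^2/2}$. Up to a constant factor this only adds nonnegative pair couplings. So we obtain a $W_0$-ferromagnet in which $S$ is symmetric. The new pair is given by $\tilde X=S/\sqrt{\Var S_1}$.

Let $\xi$ be an independent standard Gaussian vector, and put
\[
z=(t/\delta)S+\sqrt\nu\,\xi,\qquad \nu=t/\delta^2=1/(1+L\delta^2).
\]
Completing the square shows that $z$ has a density proportional to
\[
\exp\big(-\delta^2|z|^2/(2t)+LF(\delta z)\big)=e^{-|z|^2/2+U(z)},
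\]
where $U(z)=L(F(\delta z)-\delta^2|z|^2/2)$. Write $U=U_0+U_\times$ with $U_0(z)=U(z_1,0)+U(0,z_2)$ and $U_\times(z)=LF_\times(\delta z)$.

\emph{Expansion of the density.} We have $L\delta^2\le\sqrt{2L}$. Hence \eqref{eq:tame} gives, for $\zeta$ small in terms of $L$,
\begin{equation}\label{eq:dom}
\max(U(z),U_0(z))\le1+|z|^2/8 .
\end{equation}
Put
\[
q=\frac{z_1^4+z_2^4}{24},\qquad p=\frac{z_1^2z_2^2}4,\qquad Q=q-rp,\qquad P=(1+|z|^6)e^{|z|^2/100}.
\]
Take $L$ so large that $AL\delta^6\le\theta^3$, $4\delta^2\le1/100$ and $\nu\le\theta$, for all $u\in[\theta/2,2]$. Then \eqref{eq:R1} and \eqref{eq:R2} give
\[
|U_0+\theta q|\le\theta^3P,\qquad |U_\times-\theta rp|\le\theta^3rP .
\]
In particular $U_0=O(\theta P)$ and $U_\times=O(\theta rP)$. We apply Taylor's formula to the exponential function and bound the remainders by \eqref{eq:dom}. Since $r<1$ and $P^3e^{|z|^2/8}=O(e^{|z|^2/5})$, we obtain for all $z$
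\begin{align}
e^{U_0}&=1-\theta q+\tfrac12\theta^2q^2+O(\theta^3e^{|z|^2/5}),\label{eq:E0}\\
D:=e^U-e^{U_0}&=\theta rp-\theta^2rpq+\tfrac12\theta^2r^2p^2+O(\theta^3re^{|z|^2/5}).\label{eq:E1}
\end{align}
The explicit terms add up to $1-\theta Q+\theta^2Q^2/2$.

\emph{The cumulants.} Let $\langle\cdot\rangle$ be the standard Gaussian expectation on $\R^2$. By \eqref{eq:E0} and \eqref{eq:E1}, $\langle e^U\rangle=1+O(\theta)$. Also, the cumulants of $z$ of order at most four agree up to $O(\theta^3)$ with their formal second order expansions for the weight $e^{-\theta Q}$.

For $\Cov(z_1^2,z_2^2)$ the error is even $O(\theta^3r)$. Indeed, this covariance equals $\mathcal N(e^U)/\langle e^U\rangle^2$, where
\[
\mathcal N(g)=\langle z_1^2z_2^2g\rangle\langle g\rangle-\langle z_1^2g\rangle\langle z_2^2g\rangle .
\]
The quadratic form $\mathcal N$ vanishes on product functions such as $e^{U_0}$ and $e^{-\theta q}$. Hence every remaining term of $\mathcal N(e^{U_0}+D)$ contains a factor $D$, and \eqref{eq:E1} gives the claim.

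The formal cumulant generating function is, up to a constant,
\[
\frac{|y|^2}2+\log\langle e^{-\theta Q(\cdot+y)}\rangle
=\frac{|y|^2}2-\theta\bar Q(y)+\frac{\theta^2}2\sum_{k=1}^4\frac{|\nabla^k\bar Q(y)|^2}{k!}+\cdots .
\]
Here $\bar Q(y)=\langle Q(\cdot+y)\rangle=Q(y)+(1-r)|y|^2/4+\text{const}$, and the sum is the Hermite expansion of the Gaussian variance of $Q(\cdot+y)$. We collect the terms of degree four in $y$. From $k=1$ we get $(1-r)y\cdot\nabla Q=4(1-r)Q$. From $k=2$ we get
\[
\tfrac12|\nabla^2Q|^2=\tfrac18(1+r^2)(y_1^4+y_2^4)+(r^2-r/2)y_1^2y_2^2 .
\]
The terms $k=3,4$ contribute nothing. If $\kappa_4$ is the fourth cumulant of $z_1$, it follows that
\begin{align*}
-\kappa_4&=\theta\big[1-\theta(\tfrac72-2r+\tfrac32r^2)+O(\theta^2)\big],\\
\Cov(z_1^2,z_2^2)&=\theta r\big[1-\theta(3-4r)+O(\theta^2)\big].
\end{align*}

Let $\Psi(y)=\log\E e^{y\cdot z}$ and $\beta^2=\Var z_1-\nu=1+O(\theta)$. Since $z=\beta\tilde X+\sqrt\nu\,\xi$, the new pair has the cumulant generating function
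\begin{equation}\label{eq:new}
\tilde F(y)=\Psi(y/\beta)-\nu|y|^2/(2\beta^2).
\end{equation}
For small $\theta$ we conclude that $\tilde u=-\kappa_4/\beta^4\in[\theta/2,2]$ and
\[
\tilde r=\frac{\Cov(z_1^2,z_2^2)}{-\kappa_4}
=r\Big[1+\frac\theta2(1+r)(1+3r)+O(\theta^2)\Big]\ge\Big(1+\frac\theta4\Big)r .
\]

\emph{Regularity of the new pair.} Let $\mu$ be the law of $z$. By \eqref{eq:dom}, both $\mu$ and $\mu^\circ$ have densities $O(e^{-3|z|^2/8})$. Let $\mu_0$ be the product measure with density proportional to $e^{-|z|^2/2+U_0}$. By \eqref{eq:E1}, the densities of $\mu$ and $\mu_0$ differ by $O(re^{-3|z|^2/10})$. Integrating out one variable gives the corresponding bound for the marginals, and hence the same bound for $\mu^\circ-\mu_0$. As $3/10>2/7$, Lemma \ref{lem:taylor} applies to $z$ with an absolute $M$. Now use \eqref{eq:new}, $\beta^2\ge3/4$ and $r\le\tilde r$. We get \eqref{eq:R1} and \eqref{eq:R2} for the new pair, with an absolute constant in place of $A$. We choose $A$ larger than this constant and the one from (i).
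\end{proof}

\begin{proposition}\label{prop:gadget}
There is an absolute integer $C_0$ such that the following holds for every link $W$ with $c\le(\gamma/2)^{C_0}$. There are a $W$-ferromagnet with rational couplings, a positive observable $X$ with integer coefficients, and $y>0$, such that
\begin{equation}\label{eq:viol}
\log\E e^{yX}>\tfrac12y^2\,\E X^2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $W_0$ be $W$ with $c$ replaced by $0$. It is the average of $W$ over a joint sign change of $s_1,s_2$, so it is a link. Start with its initial pair and apply Lemma \ref{lem:step}(iii) as long as the current pair is tame. By (i) and (ii) this stops after at most $1+\log(8/\gamma)/\log(1+\theta/4)$ steps. We reach a pair that is not tame and has $n\le(2/\gamma)^{C_1}$ links, with $C_1$ absolute. By symmetry, \eqref{eq:tame} fails at a point with nonnegative coordinates. This gives a positive observable $Y$ with
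\[
\log\E_0e^Y>\zeta+\tfrac12e^\zeta\,\E_0Y^2 ,
\]
where $\E_0$ refers to the $W_0$-ferromagnet.

Now replace every $W_0$ by $W$. The two differ only if $s_1=s_2$ and $s_3=s_4$, and there $W_0\ge1$. Hence $|W/W_0-1|\le4c$. For $c\le1/20$ the ratio of the two Gibbs measures therefore lies between $e^{-10nc}$ and $e^{10nc}$. If $C_0$ is large, then $c\le1/20$ and $10nc\le\zeta$. So
\[
\log\E e^Y\ge\log\E_0e^Y-\zeta>\tfrac12e^\zeta\,\E_0Y^2\ge\tfrac12\E Y^2 .
\]
This strict inequality survives when the couplings and the coefficients of $Y$ are replaced by nearby nonnegative rationals. Clearing denominators gives $Y=yX$.
\end{proof}

\subsection{A first order transition}
Fix the system and the observable $X$ of Proposition \ref{prop:gadget}. They depend only on $W$, and from now on constants may depend on $W$. Let $b=\max X$ and $\Lambda(y)=\log\E e^{yX}$. The Legendre transform $I$ of $\Lambda$ is even and continuous on $[-b,b]$ and analytic in the interior.

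\begin{lemma}\label{lem:coex}
There are a rational $t>0$ and a real $h_*>0$ such that $g_{t,h}(x)=I(x)-tx^2/2-hx$ has, for $h=h_*$, exactly two minimum points $x_-<x_+$. Both lie in $(-b,b)$.
\end{lemma}

\begin{proof}
By \eqref{eq:viol} we have $\sup\Lambda''>\Lambda''(0)$. Also $\Lambda''(y)\to0$ as $|y|\to\infty$, and $I''(\Lambda'(y))=1/\Lambda''(y)$. So $I''$ is not constant and attains its minimum $t_0>0$ at some $x_0>0$. The function $I(x)-t_0x^2/2$ is even and strictly convex. Its derivative $h_0$ at $x_0$ is therefore positive, and $x_0$ is the only minimum point of $g_{t_0,h_0}$.

By analyticity there is an open interval $\mathcal I\ni x_0$ on which $I''$ is strictly decreasing to the left of $x_0$ and strictly increasing to the right. For $(t,h)$ near $(t_0,h_0)$ all minimum points of $g_{t,h}$ lie in $\mathcal I$. Fix $0<h_1<h_0<h_2$ close to $h_0$. For $t=t_0$, the minimum point lies to the left of $x_0$ if $h=h_1$ and to the right if $h=h_2$. This remains true for a rational $t$ slightly above $t_0$. For such $t$ the point $x_0$ is never a minimum point, because $g_{t,h}''(x_0)<0$.

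The set of $h\in[h_1,h_2]$ with a minimum point to the left of $x_0$ is closed and nonempty. So is the set with a minimum point to the right. They cover $[h_1,h_2]$, so they have a common element $h_*$. On each side of $x_0$ in $\mathcal I$ the second derivative changes sign at most once, which allows at most one local minimum on that side.
\end{proof}

A \emph{block} consists of $n$ independent copies of our system, with the weight multiplied by $\exp(n(t\bar X^2/2+h\bar X))$. Here $\bar X$ is the average of the $n$ copies of $X$. Let $\P_h$ be the Gibbs measure of a block. Since $n\bar X$ is an integer of size $O(n)$, the law of $\bar X$ and the partition function of a block can be computed by convolution in polynomial time, to any inverse polynomial relative accuracy.

\begin{lemma}\label{lem:block}
There is $\alpha>0$ such that for large $n$ one can compute, in time polynomial in $n$, rationals $h_n\to h_*$ and $x_\pm^n\to x_\pm$ with the following property. Put $T=(\bar X-x_-^n)/(x_+^n-x_-^n)$. Under $\P_{h_n}$, each of the events $|T|\le n^{-\alpha}$ and $|T-1|\le n^{-\alpha}$ has probability $\frac12+O(1/n)$. The probability that neither occurs is at most $\exp(-n^{1/3})$.
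\end{lemma}

\begin{proof}
By analyticity and compactness there is $k\ge2$ such that $g_{t,h_*}-\min g_{t,h_*}$ is at least a positive constant times the $k$-th power of the distance to $\{x_-,x_+\}$. For independent copies we have $\P(\bar X=x)\le e^{-nI(x)}$. Conversely, there are values within $O(1/n)$ of $x_\pm$ which have probability at least $n^{-O(1)}e^{-nI(x_\pm)}$. To see this, round the exponentially tilted law with mean $x_\pm$ to an empirical distribution and use Stirling's formula.

Let $B_\pm=\{|\bar X-x_\pm|\le n^{-1/(2k)}\}$. It follows that $\P_{h_*}(B_\pm)\ge n^{-O(1)}$, while the complement of $B_-\cup B_+$ has probability $e^{-\Omega(\sqrt n)}$. Let $M$ be a large constant. In the window $|h-h_*|\le Mn^{-1}\log n$ all probabilities change by at most a polynomial factor, so this complement has probability at most $\exp(-n^{1/3})$. At the upper end of the window the ratio $\P_h(B_+)/\P_h(B_-)$ has been multiplied by at least $n^{M(x_+-x_-)/2}$. At the lower end it has been divided by at least this number.

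Fix a rational $x_*\in(x_-,x_+)$. The function $h\mapsto\P_h(\bar X>x_*)$ is increasing and has derivative $O(n)$. For large $M$ it passes from below $1/3$ to above $2/3$ within the window. By bisection we find $h_n$ where it is within $1/n$ of $1/2$, and this $h_n$ lies in the window. For $x_-^n$ and $x_+^n$ take the conditional means of $\bar X$ on the two sides of $x_*$, computed within $1/n$. The claim holds with $\alpha=1/(4k)$.
\end{proof}

\subsection{The reduction}
As in \cite{GJ12}, we use the two phases of a tuned gadget as a Boolean variable. Let $(V_1\cup V_2,E)$ be a bipartite graph with $m$ vertices, where $E\subset V_1\times V_2$. Let $\eps\in(0,1)$ and $\lambda=m+\lceil\log(4/\eps)\rceil$. Take one block with field $h_n$ for each vertex $i$, with variable $T_i$, and multiply the weight by
\begin{equation}\label{eq:pen}
\exp\Big(-\lambda\sum_{(i,j)\in E}T_i(1-T_j)\Big).
\end{equation}
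The exponent consists of a known constant, positive multiples of $\bar X_i\bar X_j$, and terms $b_i\bar X_i$ with $b_i=O(\lambda m)$. If $n$ is large compared to $\lambda m$, the total coefficient $nh_n+b_i$ of $\bar X_i$ is positive, because $h_*>0$. Introduce one more spin $s_0$ and replace each linear term $\bar X_i$ by $s_0\bar X_i$. All other factors are invariant under a global sign change, so this doubles the partition function. The result is an instance of $\mathrm{Ising}(W)$.

Up to factors that we can compute, its partition function is the expectation of \eqref{eq:pen} for independent blocks. Suppose that each $T_i$ is within $n^{-\alpha}$ of some $\tau_i\in\{0,1\}$. Then replacing $T$ by $\tau$ changes the exponent by $O(\lambda m^2n^{-\alpha})$. The remaining event contributes at most $m\exp(-n^{1/3}+O(\lambda m^2))$. By Lemma \ref{lem:block}, for a suitable $n$ polynomial in $m$ and $1/\eps$, the expectation is within a factor $e^{\pm\eps/4}$ of
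\[
2^{-m}\sum_{\tau\in\{0,1\}^m}\exp\big(-\lambda\,\#\{(i,j)\in E:\tau_i=1,\ \tau_j=0\}\big).
\]
A term of the sum equals $1$ exactly when $\{i\in V_1:\tau_i=1\}\cup\{j\in V_2:\tau_j=0\}$ is independent. The other terms add up to at most $2^me^{-\lambda}\le\eps/4$. So one oracle call approximates the number of independent sets. This proves Theorem \ref{thm:link}(b). \qed

\section{Proof of Theorem \ref{thm:hard}}

We realize links by paths and Ising spins by expanders.

\subsection{A path is a link}
Take BEG spins $x_0,\dots,x_\ell$ on a path. Join $x_0$ to two spins $s_1,s_2\in\{\pm1\}$, and $x_\ell$ to two spins $s_3,s_4\in\{\pm1\}$. Let these four outer edges have couplings $(J',K')$ in place of $(J,K)$. Sum over $x_0,\dots,x_\ell$, and let $W_{J',K'}(s)$ be the result, normalized to have average $1$.

\begin{lemma}\label{lem:path}
Let $\ell=8C_0-2$, and let $J,K,\Delta$ be as in Theorem \ref{thm:hard} with $C=18C_0$. If $(J',K')$ is close enough to $(J,K)$, then $W_{J',K'}$ is a link with $c\le(\gamma/2)^{C_0}$.
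\end{lemma}

\begin{proof}
Put $\psi_i=x_i^2$ and $t=\tanh J'$. An outer edge has the weight $(e^{K'}\cosh J')^{x^2}(1+tsx)$. Let $\E'$ refer to the BEG measure on the path with the extra factor $(e^{K'}\cosh J')^{2\psi_0+2\psi_\ell}$. Expanding the four factors $1+tsx$ shows that $W_{J',K'}$ has the form of a link, with
\[
a=t^2\E'\psi_0,\qquad c=t^2\E'x_0x_\ell,\qquad \gamma=t^4\Cov'(\psi_0,\psi_\ell).
\]
Given $\psi$, the signs form Ising chains on the occupied segments, so $0\le\E'x_0x_\ell\le\tanh^\ell J$. By continuity it suffices to prove $\gamma>0$ and $c<(\gamma/2)^{C_0}$ for $(J',K')=(J,K)$. In that case $c\le t^{\ell+2}$.

Put $\lambda=2e^{-\Delta}$ and $B=e^K\cosh J$. Summing out the signs gives $\psi$ the weight $\prod_i\lambda^{\psi_i}\prod_iB^{\psi_{i-1}\psi_i}\,B^{2\psi_0+2\psi_\ell}$. So $\psi$ is a Markov chain. The odds for $\psi_0=1$ are some $o_0$, and the odds for $\psi_i=1$ given $\psi_{i-1}$ are $o_iB^{\psi_{i-1}}$. All $o_i$ lie in $[\lambda,\lambda B^3]$, since summing over the sites to the right of $i$ multiplies the odds by a number in $[1,B]$. Therefore
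\[
\Cov'(\psi_0,\psi_\ell)=\frac{o_0}{(1+o_0)^2}\prod_{i=1}^\ell\frac{o_i(B-1)}{(1+o_i)(1+Bo_i)} .
\]
We have $J\le1/2$, hence $\cosh^3J\le3/2$. Each of the $\ell+1$ factors is thus at least
\[
\Big(1-\frac1B\Big)\frac{\min(\lambda,1/\lambda)}{4B^3}\ge\frac{(1-e^{-K})e^{-3K-|\Delta|}}{12}\ge\frac{\rho^2e^{-|\Delta|}}{384}\ge\delta,
\]
where $\delta=(\rho e^{-|\Delta|}/2)^9\le1/2$. By assumption $t<J\le\delta^{2C_0}$. Hence
\[
(\gamma/2)^{C_0}\ge(t^4\delta^{8C_0})^{C_0}>t^{8C_0}\ge c.\qedhere
\]
\end{proof}

\subsection{An expander is an Ising spin}
The next lemma provides a gadget with nearly independent terminals, of the kind introduced by Sly \cite{Sl}. Its proof uses the polymer method for expanders of Jenssen, Keevash and Perkins \cite{JKP}.

\begin{lemma}\label{lem:hub}
Let $J,K>0$, $\Delta\in\R$ and $\eta\in(0,1)$. There are $d\in\mathbb N$ and computable $J',K'$ within $2\eta$ of $J,K$ with the following property. Given $m$ and $\eps$, one can construct in time polynomial in $m$ and $1/\eps$ a $d$-regular graph $\Gamma$ with distinct vertices $v_1,\dots,v_m$ such that, for all $x\in\{-1,0,1\}^m$,
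\[
\E_\Gamma\exp\Big(\sum_i(J\sigma_{v_i}x_i+K\sigma_{v_i}^2x_i^2)\Big)
\quad\text{and}\quad
\frac12\sum_{s=\pm1}\exp\Big(\sum_i(J'sx_i+K'x_i^2)\Big)
\]
agree up to a factor $e^{\pm\eps}$. Here $\E_\Gamma$ refers to the BEG measure on $\Gamma$.
\end{lemma}

\begin{proof}
Take a large degree $d$ as in Theorem \ref{thm:lps}, and let $R=\lceil\log(100m/\eps)\rceil$. Choose a graph $\Gamma$ from that theorem with $n\ge md^{2R+1}$ vertices and girth larger than $2R+1$. This is possible with $n$ polynomial in $m/\eps$. Choose the terminals $v_i$ greedily at mutual distance larger than $2R$.

Fix $x$ and include the terminal factors in the weight of a configuration. Compared with a constant configuration $\pm1$, no edge gains energy. An edge loses at least $J$ unless its two spins are equal and nonzero. A vertex gains at most $|\Delta|+2J$. If neither $+1$ nor $-1$ occupies more than half of the vertices, then by expansion at least $dn/8$ edges lose energy. For large $d$ these configurations have total relative weight at most $e^{-n}$.

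In a configuration with a majority of $+1$, call the connected components of $\{v:\sigma_v\ne1\}$, together with their spins, polymers. So a polymer $\omega$ is a connected set of $|\omega|<n/2$ vertices labelled by $0$ and $-1$. Two polymers are compatible if their distance is at least two. The weight relative to the all-plus configuration is a product of polymer weights, and by expansion
\[
0<w_x(\omega)\le e^{-\tau|\omega|},\qquad \tau=Jd/4-|\Delta|-2J .
\]
Let $\Xi(x)\ge1$ be the sum of these products over all compatible families. The families of total size at least $n/2$ contribute at most $3^ne^{-\tau n/2}\le e^{-n}$. We treat a majority of $-1$ by symmetry. The expectation in the lemma is then, up to a factor $1+O(e^{-n})$,
\begin{equation}\label{eq:two}
\frac12\sum_{s=\pm1}\exp\Big(\sum_i(Jsx_i+Kx_i^2)\Big)\frac{\Xi(sx)}{\Xi(0)} .
\end{equation}

At most $(2ed)^k$ polymers of size $k$ contain a given vertex. As $\tau$ grows linearly in $d$, we have $(d+1)\sum_{k\ge1}(2ed)^ke^{(2-\tau)k}\le\eta$ for large $d$. So Theorem \ref{thm:kp} applies for every $x$. Only clusters containing a terminal contribute to $\log\Xi(x)-\log\Xi(0)$. Those of size at least $R$ contribute at most $2m\eta e^{-R}$ in absolute value. A smaller cluster containing $v_i$ lies in the ball of radius $R$ around $v_i$. This ball is a tree and contains no other terminal. So these clusters contribute a number $\varphi_R(x_i)$, where the function $\varphi_R$ does not depend on $i$ or $\Gamma$.

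We have $\varphi_R(0)=0$ and $|\varphi_R|\le2\eta$. The same estimate on a graph of larger girth gives $|\varphi_{R'}-\varphi_R|\le2\eta e^{-R}$ for $R'>R$. Hence $\varphi_R$ converges to a limit $\varphi$, and
\[
\Big|\log\frac{\Xi(x)}{\Xi(0)}-\sum_i\varphi(x_i)\Big|\le4m\eta e^{-R}.
\]
The values of $\varphi$ are computable, since $\varphi_R$ can be evaluated by enumeration in time $e^{O(R)}$. Define $J',K'$ by $J'x+K'x^2=Jx+Kx^2+\varphi(x)$ for $x=\pm1$. The claim now follows from \eqref{eq:two}.
\end{proof}

\subsection{Conclusion}
Choose $\eta$ so small that the numbers $J',K'$ of Lemma \ref{lem:hub} are positive and close enough to $J,K$ for Lemma \ref{lem:path}. Put $W=W_{J',K'}$. By Theorem \ref{thm:link}(b), $\mathrm{Ising}(W)$ is \BIS-hard. We reduce it to the BEG model.

A BEG spin joined to two Ising spins $s,s'$ by edges with couplings $(J',K')$ contributes
\[
1+2e^{2K'-\Delta}\cosh(J'(s+s'))=\text{const}\cdot e^{J_1ss'}
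\]
with a fixed $J_1>0$. An Ising path of $k$ couplings $J_1$ acts on its ends like one coupling $J_k$, where $\tanh J_k=\tanh^kJ_1$. Given an instance of $\mathrm{Ising}(W)$ with $n$ spins and an accuracy $\eps$, take $k$ such that $J_k\le\eps/(4n^2)$ and $J_k$ is of this order. Replace each coupling $J_{uv}$ by a number of such parallel paths which is within one of $J_{uv}/J_k$. Apart from a computable factor, this changes the partition function by at most $e^{\pm\eps/4}$. The new instance has polynomial size, and all its pair couplings equal $J_1$.

Now replace each Ising spin by a copy of $\Gamma$, each pair coupling by one vertex, and each link by a path $x_0,\dots,x_\ell$. Attach these vertices and paths to terminals of the appropriate copies of $\Gamma$, using each terminal at most once. We obtain a simple graph $G$ of maximum degree at most $d+1$. Sum over the spins in each copy of $\Gamma$ by Lemma \ref{lem:hub}, with inverse polynomial accuracy and with $x_i=0$ at unused terminals. This shows that $Z_G$ approximates the partition function of the instance, multiplied by a computable factor and a known power of $Z_\Gamma$. The oracle also approximates $Z_\Gamma$. This proves Theorem \ref{thm:hard}, with degree bound $d+1$. \qed

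\appendix

\section{General preparations}

\begin{theorem}[Jerrum and Sinclair \cite{JS}]\label{thm:js}
There is an FPRAS for the partition function of the Ising model with nonnegative couplings and nonnegative fields.
\end{theorem}

Fields that vary from vertex to vertex are included by adding one extra spin, as in Section 5.5.

\begin{theorem}[\cite{OA}]\label{thm:pm}
There is an FPRAS for the number of perfect matchings in a finite simple graph.
\end{theorem}

\begin{theorem}[Lubotzky, Phillips and Sarnak \cite{LPS}]\label{thm:lps}
Let $d-1\ge17$ be a prime congruent to $1$ modulo $4$. Given $n_0$, one can construct in time polynomial in $n_0$ a simple $d$-regular graph with $n\in[n_0,O_d(n_0)]$ vertices, girth $\Omega_d(\log n)$ and second largest eigenvalue at most $2\sqrt{d-1}$. In particular, at least $d|S|/4$ edges leave every set $S$ of at most $n/2$ vertices.
\end{theorem}

Consider a finite set of polymers with weights $w$ and a symmetric incompatibility relation $\not\sim$, where $\omega\not\sim\omega$ for all $\omega$. Let $\Xi$ be the sum of $\prod w(\omega)$ over compatible families. A \emph{cluster} $\mathcal C$ is a set of polymers that is connected under $\not\sim$. Its size is $|\mathcal C|=\sum_{\omega\in\mathcal C}|\omega|$. We write $\mathcal C\not\sim\omega$ if some member of $\mathcal C$ is incompatible with $\omega$.

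\begin{theorem}[Koteck\'y and Preiss \cite{KP}]\label{thm:kp}
Suppose that $\sum_{\omega'\not\sim\omega}|w(\omega')|e^{(1+\eta)|\omega'|}\le\eta|\omega|$ for every $\omega$. Then $\log\Xi=\sum_{\mathcal C}\Phi(\mathcal C)$, and
\[
\sum_{\mathcal C\not\sim\omega}|\Phi(\mathcal C)|e^{|\mathcal C|}\le\eta|\omega|\qquad\text{for every }\omega .
\]
Here $\Phi(\mathcal C)=\sum_{\mathcal B\subset\mathcal C}(-1)^{\#(\mathcal C\setminus\mathcal B)}\log\Xi_{\mathcal B}$, and $\Xi_{\mathcal B}$ uses only the polymers in $\mathcal B$.
\end{theorem}

\section{Analysis of $f$}

\begin{proof}[Proof of Theorem \ref{thm:mf}]
Let $\Lambda(y,k)=\log(1+2e^{k-\Delta}\cosh y)$. Write $Jm^2/2=\max_y(ym-y^2/(2J))$, treat the term with $K$ in the same way, and exchange the maxima. We see that if $a$ maximizes $f$, then $(y,k)=(J(a_1-a_{-1}),K(a_1+a_{-1}))$ maximizes
\[
\Lambda(y,k)-\frac{y^2}{2J}-\frac{k^2}{2K}.
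\]
Every maximum point of this function has $k>0$. For uniqueness it therefore suffices to show that $\Lambda$ is a strictly concave function of $(y^2,k^2)$ on $\{y\ge0,\ k>0\}$.

Put $\tau=\tanh y$ and $v=(1+2e^{k-\Delta}\cosh y)^{-1}$. For $y>0$ the Hessian in the variables $(y^2,k^2)$ is negative definite if and only if
\[
\begin{pmatrix}\Lambda_y/y&0\\0&\Lambda_k/k\end{pmatrix}-\nabla^2\Lambda
=(1-v)\left[\begin{pmatrix}\tau/y-1+\tau^2&0\\0&1/k\end{pmatrix}-v\begin{pmatrix}\tau^2&\tau\\ \tau&1\end{pmatrix}\right]
\]
is positive definite. The bracket is a positive diagonal matrix minus a matrix of rank one. So the condition is
\begin{equation}\label{eq:cond}
\frac{y\sinh^2y}{\sinh y\cosh y-y}+k<\frac1v .
\end{equation}
Let $l=\log\cosh y$. The function $(1+l)\tanh y-y$ vanishes at $0$ and has derivative $l/\cosh^2y\ge0$. Hence $y\coth y\le1+l$, and
\[
(y\sinh^2y)'\le(3+2l)\sinh^2y\le\big((\tfrac32+l)(\sinh y\cosh y-y)\big)' .
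\]
So the left side of \eqref{eq:cond} is at most $\frac32+l+k$. On the other hand, $2e^{-\Delta}>e^{-1/2}$ gives
\[
1/v>1+e^{k+l-1/2}\ge\tfrac32+l+k .
\]
This proves \eqref{eq:cond}. On the half-line $y=0$, strict concavity in $k^2$ follows from $k<1/v$, which the last display also gives. Hence the maximum point is unique. A unique maximum point of a jointly continuous function on a compact set depends continuously on the parameters.
\end{proof}

\end{document}
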